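\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{geometry}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\diag}{diag}

\title{Exact Completability Tests for the Independence Model:\\ Roots versus Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

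\begin{document}
\maketitle

\begin{abstract}
Kubjas and Rosen showed that $n\ge 2$ positive numbers are the diagonal of a rank-one matrix in the standard simplex exactly when their square roots sum to at most one. We prove that a linear-time test for this condition needs almost all of the $n$ square roots. An algebraic computation tree that decides it exactly on real inputs, and takes at most $k\le n$ square roots, needs $\Omega((n-k)^2)$ arithmetic operations. For diagonal tensors of order three, a tree that may take any number of square roots, but no other roots, needs $\Omega(n\log n)$ operations. We also show that every quantifier-free polynomial description of the completable $n\times n$ diagonals contains a polynomial with $2^{\Omega(n^2)}$ monomials, and that this order of the exponent is optimal. No complexity-theoretic hypothesis is used.

\noindent {\bf Key words:} matrix completion; independence model; sums of square roots; algebraic computation trees; Gauss map; semialgebraic descriptions.

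\noindent {\bf AMS subject classifications:} 15A83; 68Q17; 14P10.
\end{abstract}

\section{Introduction}

In a partial matrix, only the entries in a pattern $S\subseteq[m]\times[n]$ are known. The partial matrix is \emph{completable} if it agrees on $S$ with a nonnegative rank-one matrix whose entries sum to one. The same definition applies to tensors. Kubjas and Rosen \cite[Theorems 2.2 and 4.1]{KR} proved that, for $n,d\ge 2$, a diagonal partial tensor of order $d$ with positive entries $a_1,\ldots,a_n$ is completable if and only if
\begin{equation}\label{eq:criterion}
a_1^{1/d}+\cdots+a_n^{1/d}\le 1 .
\end{equation}
Matrices are the case $d=2$. This test takes $n$ roots and $O(n)$ arithmetic operations. They also looked for a description without roots, and found that the boundary of the completable region has degree $d^{n-1}$ \cite[Proposition 5.2]{KR}. A large degree does not rule out a fast test, since $n$ multiplications already reach degree $2^n$. This leaves two problems.

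\begin{problem}\label{prob:roots}
How many arithmetic operations are needed to decide (\ref{eq:criterion}) exactly, if the number or the orders of the available roots are restricted?
\end{problem}

\begin{problem}\label{prob:size}
How many monomials are needed to describe the completable diagonal partial matrices by polynomial equations and inequalities?
\end{problem}

\begin{example}
Let $n=4$ and $d=2$, and put $b=1-\sqrt{a_1}-\sqrt{a_2}$. Squaring twice shows that $\diag(a_1,\ldots,a_4)$ is completable if and only if
\[
b\ge 0,\qquad a_3+a_4\le b^2,\qquad 4a_3a_4\le (b^2-a_3-a_4)^2 .
\]
Half of the roots have been traded for a few multiplications. Theorem~\ref{thm:main} shows that this trade becomes expensive as $n$ grows. A test with $n/2$ square roots needs $\Omega(n^2)$ arithmetic operations, and a test with $O(n)$ arithmetic operations needs $n-O(\sqrt n)$ square roots.
\end{example}

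Kahle, Kubjas, Kummer and Rosen \cite[Theorem 4.6]{KKKR} gave a complete polynomial description of the region (\ref{eq:criterion}). Lavi \cite[Theorem 5.4]{Lavi} determined the least total mass of a matrix with a given diagonal in every rank, and Kubjas and Mets\"alampi \cite{KM} studied completions of low nonnegative rank. For $d=2$, condition (\ref{eq:criterion}) is the real-input form of the sum of square roots problem. On integer inputs, that problem can be solved without roots, by a number of arithmetic operations polynomial in the bit length \cite{Tiwari}; see also \cite{ABKM,Mamino}. We know of no earlier superlinear lower bound for real inputs. Counting connected components as in \cite{BenOr} does not apply directly, because the region and its complement in the positive orthant are both contractible.

Our proofs build on three known ideas. First, a tree without roots must compute a multiple of the polynomial that defines the boundary; see for example \cite{Lickteig}. Second, the degree of the gradient map bounds the cost of a polynomial \cite{Strassen,BaurStrassen}. Third, Grigoriev and Karpinski \cite{GK} and Grigoriev \cite{Grigoriev} bound the cost of polynomials that vanish on a hyperplane arrangement, by taking leading terms along flags of subspaces. For matrices and $k=0$, our quadratic bound can be deduced from such results by substituting $a_i=w_i^2$. However, eliminating $k$ square roots in the usual way costs a factor exponential in $k$, so this gives nothing once $k$ exceeds a constant multiple of $\log n$. Our main contribution is an inequality for factorizations of a polynomial into algebraic functions, Theorem~\ref{thm:factors}. It lets us work with the roots in place.

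Rank-one matrices in the simplex are the joint distributions of two independent random variables, so (\ref{eq:criterion}) checks whether partial observations are compatible with independence. We study only exact decisions on real inputs. Our bounds say nothing about approximate tests or about bit complexity.

\textbf{Outline.}
Section~\ref{sec:trees} defines the model of computation and attaches a variety to each test. Section~\ref{sec:factors} proves the inequality for factorizations. In Section~\ref{sec:lower} we prove the main result, Theorem~\ref{thm:main}: for fixed $d$, a tree that takes at most $k\le n$ roots of order $d$ needs $\Omega((n-k)^2)$ arithmetic operations. Corollary~\ref{cor:patterns} transfers the case $d=2$ to general partial matrices.

In Section~\ref{sec:coprime} we allow any number of roots, provided that some prime divisor of $d$ divides none of their orders. If a root of order $e$ costs $\log_2 e$, the total cost is then $\Omega(n\log n)$. Section~\ref{sec:description} answers Problem~\ref{prob:size} up to the constant in the exponent: the number is $2^{\Theta(n^2)}$.

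\section{Completability Tests: Trees and Varieties}\label{sec:trees}

Throughout, $n,d\ge 2$. Implied constants depend only on $d$, and logarithms are to base two. We write $\mu_d$ for the group of $d$-th roots of unity, and
\[
\mathcal C_{d,n}=\Big\{a\in\RR_{>0}^n:\sum_i a_i^{1/d}\le 1\Big\},\qquad
\Sigma=\Big\{a\in\RR_{>0}^n:\sum_i a_i^{1/d}=1\Big\}.
\]

\subsection{Computation Trees}

\begin{definition}
A computation tree is a finite rooted tree whose leaves are labeled ``YES'' or ``NO''. Each inner node does one of the following:
\begin{enumerate}\setlength{\itemsep}{-2pt}
\item it adds, subtracts, multiplies or divides two operands;
\item it takes the nonnegative $e$-th root of an operand, for an order $e\ge2$ fixed at the node;
\item it branches on the sign of an operand.
\end{enumerate}
An operand is an input, any real constant, or a value computed earlier on the path. The tree decides $\mathcal C_{d,n}$ if every $a\in\RR^n_{>0}$ reaches a leaf with the correct label, without dividing by zero or taking a root of a negative number.

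We denote by $T$ the largest number of arithmetic operations on a path, and by $R$ the largest product of the orders of the roots on a path.
\end{definition}

Comparisons are not counted. If all roots are square roots, these are the trees of Ben-Or \cite{BenOr}, and $\log R$ is the largest number of roots on a path. We first record an upper bound. For $k=0$ it gives a description of the kind found in \cite{KKKR}.

\begin{proposition}\label{prop:upper}
For every integer $0\le k\le n$, some tree decides $\mathcal C_{2,n}$ with $k$ square roots and $O(n+4^{n-k})$ arithmetic operations.
\end{proposition}

\begin{proof}
Put $F_k(z)=z+1-\sum_{i\le k}\sqrt{a_i}$, and for $i>k$ let
\[
F_i(z)=F_{i-1}(z+\sqrt{a_i})\,F_{i-1}(z-\sqrt{a_i}).
\]
If $F_{i-1}(z+y)\equiv A(z)+yB(z)$ modulo $y^2-a_i$, then $F_i=A^2-a_iB^2$. By Horner's rule, the coefficients of $F_i$ are therefore obtained from those of $F_{i-1}$ with $O(4^{i-k})$ arithmetic operations and no roots. The polynomial $F_n$ is monic, its zeros are real, and its largest zero is $\sum_i\sqrt{a_i}-1$. Such a polynomial has no positive zero if and only if all its coefficients are nonnegative.
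\end{proof}

\subsection{Algebraic Functions}

Let $K=\CC(w_1,\ldots,w_n)$, and fix an algebraic closure $\Kb$. We regard $\CC(a)$ as a subfield of $K$ by setting $a_i=w_i^d$.

\begin{definition}
A program is a sequence $y_1,\ldots,y_L\in\Kb$ in which each $y_i$ is of one of two kinds:
\begin{enumerate}\setlength{\itemsep}{-2pt}
\item a sum, difference or product of two elements of $\CC\cup\{w_1,\ldots,w_n,y_1,\ldots,y_{i-1}\}$, in which case we put $e_i=2$;
\item a nonzero element whose $e_i$-th power lies in this set, for some integer $e_i\ge 2$.
\end{enumerate}
The program computes $y_L$, and its size is $\sum_i\log e_i$.
\end{definition}

\begin{lemma}\label{lem:tree}
Suppose that a tree decides $\mathcal C_{d,n}$. Then $T\ge n-1$, and there are $g_1,\ldots,g_\delta\in\Kb$ with $\delta\le R$ such that:
\begin{enumerate}\setlength{\itemsep}{-2pt}
\item[(i)] the product $g_1\cdots g_\delta$ is a nonzero polynomial in $w$, divisible by $1-\eps\cdot w$ for every $\eps\in\mu_d^n$;
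\item[(ii)] each $g_j$ is computed by a program of size at most $(d-1)n+4T+4\log R$;
\item[(iii)] each $g_j$ lies in a field obtained from $\CC(a)$ by successively adjoining roots whose orders occur in the tree.
\end{enumerate}
\end{lemma}

\begin{proof}
We walk down the tree and maintain an open ball $U\subset\RR^n_{>0}$ centered on $\Sigma$. All inputs in $U$ will reach the current node, and all values computed so far will be analytic on $U$. Sums, differences and products preserve these properties. Suppose that the node branches on $f$, divides by $f$, or takes a root of $f$. There are three cases.
\begin{itemize}\setlength{\itemsep}{-2pt}
\item If $f$ is zero on all of $U$, the node is not a division. We continue, and replace a root of $f$ by the constant $0$.
\item If $f$ is nonzero at some point of $U\cap\Sigma$, we replace $U$ by a smaller ball around this point on which $f$ has constant sign, and continue.
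\item If $f$ vanishes on $U\cap\Sigma$ but not on all of $U$, we stop.
\end{itemize}
The ball contains points inside and outside $\mathcal C_{d,n}$. So we cannot reach a leaf, and we stop at some $f$. The hypersurface $\Sigma$ is a graph over any $n-1$ of the coordinates. If $f$ did not depend on some $a_i$, it would vanish on an open set, and hence on $U$. Thus $f$ depends on all $n$ inputs, which requires $T\ge n-1$.

Next we remove the divisions from this path. Write each value as $u/v$, where $u,v$ are analytic on $U$ and $v$ has no zero. Inputs and constants have $v=1$. An arithmetic operation on such fractions takes at most four sums, differences and products. An $e$-th root $y$ of $u/v$ is written as $(yv)/v$, where $(yv)^e=uv^{e-1}$. Repeated squaring computes $uv^{e-1}$ with at most $3\log e$ products.

Let $g$ be the numerator of $f$. It is integral over $\CC[a]$, and the values used to compute it generate an extension of $\CC(a)$ of degree at most $R$. Since $\CC[a]$ is integrally closed, the minimal equation of $g$ has the form
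\[
g^\delta+c_1g^{\delta-1}+\cdots+c_\delta=0,\qquad c_i\in\CC[a],\quad \delta\le R .
\]
Here $c_\delta\ne0$, because $g\neq 0$. The equation shows that $c_\delta$ vanishes on $U\cap\Sigma$. So $c_\delta(w_1^d,\ldots,w_n^d)$ vanishes on an open part of the real hyperplane $\sum w_i=1$, and is divisible by $1-\sum w_i$. It is invariant under $w_i\mapsto\eps_iw_i$, so it is divisible by every $1-\eps\cdot w$.

Embed the extension in $\Kb$ over $\CC(a)$, and let $g_1,\ldots,g_\delta$ be the conjugates of $g$ over $\CC(a)$. Their product is $\pm c_\delta$, which proves (i). An automorphism of $\Kb$ over $\CC(a)$ carries the computation of $g$ from $a$ to a computation of $g_j$ from $a$. This proves (iii). Adding $(d-1)n$ products that compute $a$ from $w$ gives (ii).
\end{proof}

\begin{remark}
The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:coprime} use the tree only through this lemma. They therefore hold for trees that are correct only on some ball centered on $\Sigma$. They also hold for a probability distribution on finitely many trees that gives the right answer with probability greater than $1/2$ on every input. Indeed, we can walk down these trees one after another while shrinking $U$. If no walk stopped, the probability of ``YES'' would be constant on the last ball.
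\end{remark}

\subsection{The Gauss Map}

The derivations $\partial_i=\partial/\partial w_i$ extend uniquely to $\Kb$.

\begin{definition}
Let $g\in\Kb$ with $\partial_1g\ne0$. The slopes of $g$ are $\rho_i(g)=\partial_ig/\partial_1g$ for $2\le i\le n$. We denote by $\Gamma(g)\subset\CC^n\times\CC^{n-1}$ the variety with coordinate ring
\[
\CC[w_1,\ldots,w_n,\rho_2(g),\ldots,\rho_n(g)].
\]
\end{definition}

Thus $\Gamma(g)$ is an affine chart of the closure of the graph of the Gauss map, which sends $w$ to the direction of the gradient of $g$. It is irreducible of dimension $n$.

We use three standard facts about degrees of affine varieties; see \cite{Heintz} or \cite[Chapter~8]{BCS}. The total degree of the components of the zero set of nonconstant polynomials is at most the product of their degrees. A hyperplane not containing an irreducible variety $X$ meets it in components of dimension $\dim X-1$ and total degree at most $\deg X$. The closure of a linear projection of $X$ has degree at most $\deg X$.

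The next lemma is the bound of Strassen \cite{Strassen} and Baur--Strassen \cite{BaurStrassen}, stated for programs with roots.

\begin{lemma}\label{lem:degree}
If $g$ is computed by a program of size $s$ and $\partial_1g\ne0$, then $\deg\Gamma(g)\le 3^{n-1}4^s$.
\end{lemma}

\begin{proof}
Step $i$ of the program is an equation $F_i(w,y)=0$ of degree at most $e_i$. Here $F_i$ is $y_i-(u\circ v)$ or $y_i^{e_i}-u$, where $u,v$ are constants or earlier variables. The matrix $J=(\partial F_i/\partial y_j)$ is triangular, and it is invertible at the values of the program. So there is a unique $\lambda\in\Kb^L$ with
\begin{equation}\label{eq:adjoint}
\sum_i\lambda_i\frac{\partial F_i}{\partial y_j}=\begin{cases}1&j=L,\\0&j<L.\end{cases}
\end{equation}
Equation $j$ of this system has degree at most $e_j$ in $(w,y,\lambda)$. Put $P_l=\sum_i\lambda_i\,\partial F_i/\partial w_l$, which has degree at most two. Differentiating $F(w,y)=0$ and using (\ref{eq:adjoint}) gives $\partial_lg=-P_l$. So the slopes satisfy the equations $\rho_lP_1=P_l$ for $2\le l\le n$, of degree at most three.

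Consider these three systems together, in the unknowns $(w,y,\lambda,\rho)$. Our solution in $\Kb$ is the generic point of an irreducible variety $X$ of dimension $n$. The Jacobian with respect to $(y,\lambda,\rho)$ is block triangular with diagonal blocks $J$, $J^{\mathsf T}$ and $P_1I$, so it is invertible at a general point of $X$. Hence $X$ is a component of the zero set, and $\deg X\le 3^{n-1}\prod_i e_i^2=3^{n-1}4^s$. Finally, $\Gamma(g)$ is the closure of a projection of $X$.
\end{proof}

For the functions in Lemma~\ref{lem:tree}, let $D$ be the sum of $\deg\Gamma(g_j)$ over all $j$ with $\partial_1g_j\ne0$. Since $\delta\le R$ and $n\le 2T$, the two lemmas give
\begin{equation}\label{eq:D}
\log D\le (4d+8)\,T+9\log R .
\end{equation}
It remains to bound $D$ from below. We will find many points over which one of the varieties $\Gamma(g_j)$ has a fiber of large dimension, and apply the following variant of the Schwartz--Zippel lemma.

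\begin{lemma}\label{lem:grid}
Let $X\subset\CC^n\times\CC^{n-1}$ be an irreducible variety, let $A\subset\CC$ have $B\ge1$ elements, and let $m\ge0$ be an integer. At most $\deg X\cdot B^{\dim X-m}$ points of $A^n$ have a fiber in $X$ of dimension at least $m$.
\end{lemma}

\begin{proof}
We use induction on $\dim X$. If $\dim X<m$, there is no such point, so assume $\dim X\ge m$. If all $w_i$ are constant on $X$, there is at most one such point. Otherwise, choose a nonconstant $w_i$ and intersect $X$ with the $B$ hyperplanes $w_i=\alpha$, for $\alpha\in A$. The components of these sections have dimension $\dim X-1$ and total degree at most $B\deg X$. Every component of a fiber over $A^n$ lies in one of them. Now apply the induction hypothesis to each.
\end{proof}

\section{Factorizations into Algebraic Functions}\label{sec:factors}

A polynomial with many linear factors can be split into $\delta$ algebraic functions in many ways. We show that, unless $\delta$ is large, one of these functions has many algebraically independent slopes.

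In this section, $x_1,\ldots,x_n$ is any system of affine-linear coordinates on $\CC^n$, so that $K=\CC(x)$. The derivations $\partial_i$ and the slopes $\rho_i$ refer to these coordinates.

\subsection{Initial Forms}

Let $\Kb\{\{t\}\}$ be the field of Puiseux series over $\Kb$. It is algebraically closed. For $1\le r\le n$, the substitution
\[
x_i\mapsto tx_i\quad(i\le r),\qquad x_i\mapsto x_i\quad(i>r)
\]
embeds $K$ in $\Kb\{\{t\}\}$. Fix any extension $\sigma:\Kb\to\Kb\{\{t\}\}$ of this embedding. For $h\ne0$, the \emph{initial form} $\ini(h)\in\Kb$ is the coefficient of the lowest power of $t$ in $\sigma(h)$. We say that $\ini$ \emph{scales} $x_1,\ldots,x_r$. This map is multiplicative. It sends a polynomial to the sum of its terms of lowest degree in $x_1,\ldots,x_r$.

\begin{lemma}\label{lem:special}
Suppose that $\partial_1\ini(h)\ne0$. Then $\partial_1h\ne0$, and there is a $\CC$-algebra homomorphism $\CC[x,\rho_2(h),\ldots,\rho_n(h)]\to\Kb$ with
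\[
\begin{array}{lll}
x_i\mapsto 0, & \rho_i(h)\mapsto\rho_i(\ini(h)) & \text{for } i\le r,\\[2pt]
x_i\mapsto x_i,\quad & \rho_i(h)\mapsto 0 & \text{for } i>r .
\end{array}
\]
\end{lemma}

\begin{proof}
Let $\partial_i$ act on the coefficients of Puiseux series. Then
\[
\partial_i\sigma(h)=t\,\sigma(\partial_ih)\quad(i\le r),\qquad
\partial_i\sigma(h)=\sigma(\partial_ih)\quad(i>r).
\]
Indeed, both sides are derivations along $\sigma$ that agree on $K$, so they agree on $\Kb$. Let $\alpha$ be the order of $\sigma(h)$ in $t$. Every $\partial_i\sigma(h)$ has order at least $\alpha$. By assumption, $\partial_1\sigma(h)$ has order exactly $\alpha$. In particular $\partial_1h\ne0$, and
\[
\sigma(\rho_i(h))=\frac{\partial_i\sigma(h)}{\partial_1\sigma(h)}\quad(i\le r),\qquad
\sigma(\rho_i(h))=t\,\frac{\partial_i\sigma(h)}{\partial_1\sigma(h)}\quad(i>r).
\]
These series, and the series $\sigma(x_i)$, have nonnegative order. The homomorphism is $\sigma$ followed by taking the constant term.
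\end{proof}

We will apply the lemma after a shear of the coordinates.

\begin{corollary}\label{cor:shear}
Let $2\le r\le n$ and $c\in\CC$. Let $h'$ be the initial form of $h$ in the coordinates $(x_1+cx_r,x_2,\ldots,x_n)$, where the first $r-1$ of them are scaled. If $\partial_1h'\ne0$, then $\partial_1h\ne0$, and there is a $\CC$-algebra homomorphism $\CC[x,\rho_2(h),\ldots,\rho_n(h)]\to\Kb$ with
\[
\rho_i(h)\mapsto\rho_i(h')\quad(i<r),\qquad \rho_r(h)\mapsto c,\qquad x_i\mapsto x_i\quad(i\ge r).
\]
\end{corollary}

\begin{proof}
In the new coordinates the $r$-th derivation is $\partial_r-c\,\partial_1$, and the others are unchanged. So the $r$-th slope becomes $\rho_r(h)-c$, and the other slopes are unchanged. Apply Lemma~\ref{lem:special}.
\end{proof}

\subsection{Counting Linear Factors}

For $h\in\Kb$ and $1\le r\le n$, define the \emph{weight}
\[
\omega_r(h)=\begin{cases} d^{\,\dim\CC[\rho_2(h),\ldots,\rho_r(h)]} & \text{if }\partial_1h\ne0,\\ 0&\text{if }\partial_1h=0.\end{cases}
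\]
Here the dimension of a finitely generated domain is its transcendence degree over $\CC$. A surjection of such domains does not raise the dimension, and it lowers the dimension if its kernel is nonzero.

\begin{example}
Let $r=2$. Each of the $d$ linear forms $x_1+\eps x_2$ with $\eps\in\mu_d$ has a constant slope, and so has weight one. Their product $x_1^d-(-x_2)^d$ has a nonconstant slope, and so has weight $d$. In both factorizations of this polynomial, the weights add up to the number of linear factors.
\end{example}

\begin{theorem}\label{thm:factors}
Let $1\le r\le n$ and $\mathcal M\subseteq\mu_d^{\,r-1}$. Suppose that the product of $h_1,\ldots,h_\delta\in\Kb$ is a nonzero polynomial, divisible by $x_1+\eps_2x_2+\cdots+\eps_rx_r$ for every $(\eps_2,\ldots,\eps_r)\in\mathcal M$. Then
\[
|\mathcal M|\le\sum_{j=1}^\delta\omega_r(h_j).
\]
\end{theorem}

\begin{proof}
We use induction on $r$, for all coordinate systems at once. For $r=1$ we have $|\mathcal M|\le1$. If $|\mathcal M|=1$, the product is a nonzero multiple of $x_1$. Then $\partial_1h_j\ne0$ for some $j$, and $\omega_1(h_j)=1$.

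Let $r\ge2$. For each $c\in\mu_d$, fix an initial form map $\ini_c$ as in Corollary~\ref{cor:shear}. We claim that every nonzero $h\in\Kb$ satisfies
\begin{equation}\label{eq:weights}
\sum_{c\in\mu_d}\omega_{r-1}(\ini_c(h))\le\omega_r(h).
\end{equation}
Suppose that the term for $c$ is nonzero. By the corollary, $\partial_1h\neq0$, and there is a surjection
\[
\CC[\rho_2(h),\ldots,\rho_r(h)]\longrightarrow\CC[\rho_2(\ini_c(h)),\ldots,\rho_{r-1}(\ini_c(h))]
\]
that sends $\rho_r(h)$ to $c$. If $\rho_r(h)$ is a constant, it must equal $c$. Then only one term is nonzero, and this term is at most $\omega_r(h)$. If $\rho_r(h)$ is not a constant, then $\rho_r(h)-c$ is a nonzero element of the kernel. Then each of the $d$ terms is at most $\omega_r(h)/d$. This proves (\ref{eq:weights}).

Let $\mathcal M_c$ be the set of $\eps\in\mathcal M$ with $\eps_r=c$. The linear form of such an $\eps$ is
\[
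(x_1+cx_r)+\eps_2x_2+\cdots+\eps_{r-1}x_{r-1},
\]
which is fixed by $\ini_c$. By multiplicativity, $\prod_j\ini_c(h_j)$ is a nonzero polynomial divisible by these forms. The induction hypothesis, in the coordinates $(x_1+cx_r,x_2,\ldots,x_n)$, gives
\[
|\mathcal M_c|\le\sum_j\omega_{r-1}(\ini_c(h_j)).
\]
The weight $\omega_{r-1}$ is the same in both coordinate systems, because $\partial_1,\ldots,\partial_{r-1}$ are. Sum over $c$ and apply (\ref{eq:weights}).
\end{proof}

\section{Lower Bounds: Few Roots}\label{sec:lower}

\subsection{Diagonal Patterns}

\begin{theorem}\label{thm:main}
For each $d\ge2$ there is a constant $c_d>0$ with the following property. Let $n\ge 2$ and $0\le k\le n$. Suppose that a computation tree decides $\mathcal C_{d,n}$, and that on each path the orders of the roots have product at most $d^k$. Then some path contains at least
\[
c_d\,(n-k)^2
\]
arithmetic operations. In particular, deciding completability of $n\times n$ diagonal partial matrices with at most $k$ square roots, and no other roots, takes $\Omega((n-k)^2)$ arithmetic operations.
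\end{theorem}

\begin{proof}
Take $g_1,\ldots,g_\delta$ from Lemma~\ref{lem:tree}, so that $\delta\le d^k$. Put $q=n-k$ and $B=\lfloor d^{\,q/(4d)}\rfloor$. If $B\le n$, then $q=O(\log n)$, and the theorem follows from $T\ge n-1$. So assume $B\ge n+1\ge3$. Then $q\ge4$, since $d^{1/d}<3$. Also $\log B\ge q/(8d)$, since $\lfloor y\rfloor\ge\sqrt y$ for $y\ge3$.

\medskip\noindent{\bf Points on many hyperplanes.}
Let $u\in\{1,\ldots,B\}^n$ and $\eps\in\mu_d^n$. Then $\eps\cdot u=\sum_{\zeta\in\mu_d}n_\zeta\,\zeta$ with integers $0\le n_\zeta\le nB<B^2$. So all the sums $\eps\cdot u$ lie in one set of size at most $B^{2d}\le d^{\,q/2}$.

For a fixed $u$, at most $d^{n-1}$ vectors $\eps$ give the sum zero, because $\eps_1$ is then determined by the other entries. At least $d^{n-1}$ vectors remain. Hence some nonzero value $b$ is attained by at least $d^{\,n-1-q/2}$ vectors $\eps$. The same $b$ serves for at least $B^nd^{-q/2}$ of the vectors $u$. Put $A=\{1/b,\ldots,B/b\}$. We have found at least $B^nd^{-q/2}$ points $v\in A^n$, each lying on at least $d^{\,n-1-q/2}$ of the hyperplanes $\eps\cdot w=1$.

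\medskip\noindent{\bf The fiber over such a point.}
Fix such a $v$. Use the coordinates $x=w-v$, and let $h_j$ be the initial form of $g_j$ when all $n$ coordinates are scaled. If $\eps\cdot v=1$, then $1-\eps\cdot w=-\eps\cdot x$ is its own initial form. So $h_1\cdots h_\delta$ is a nonzero polynomial divisible by
\[
x_1+\frac{\eps_2}{\eps_1}x_2+\cdots+\frac{\eps_n}{\eps_1}x_n .
\]
Distinct vectors $\eps$ with $\eps\cdot v=1$ are not proportional, so these forms are distinct. By Theorem~\ref{thm:factors}, some $j$ satisfies
\[
\omega_n(h_j)\ge d^{\,n-1-q/2}/\delta\ge d^{\,q/2-1}.
\]
Thus $\partial_1h_j\ne0$, and the ring $\CC[\rho_2(h_j),\ldots,\rho_n(h_j)]$ has dimension at least $m=\lceil q/2-1\rceil$. By Lemma~\ref{lem:special}, the coordinate ring of $\Gamma(g_j)$ maps onto this ring, and $w$ is sent to $v$. Therefore the fiber of $\Gamma(g_j)$ over $v$ has dimension at least $m$.

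\medskip\noindent{\bf Counting the points.}
Apply Lemma~\ref{lem:grid} to each $\Gamma(g_j)$ and add the results. This gives
\[
B^nd^{-q/2}\le D\,B^{n-m},\qquad\text{that is,}\qquad B^m\le d^{\,q/2}D .
\]
We have $m\ge q/4$, $\log R\le n\log d$ and $n\le2T$. With (\ref{eq:D}) we obtain
\[
\frac{q^2}{32d}\le m\log B\le(4d+8)\,T+10\,n\log d\le(4d+8+20\log d)\,T. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:linear}
A family of trees that decides $\mathcal C_{2,n}$ with $O(n)$ arithmetic operations, and whose only roots are square roots, takes at least $n-O(\sqrt n)$ square roots on some path. There is such a family that takes $n-\lfloor\frac12\log n\rfloor$ square roots.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}. The constant in $O(\sqrt n)$ depends on the constant in $O(n)$.
\end{proof}

So the number of square roots in the test (\ref{eq:criterion}) is asymptotically optimal among linear-time tests. We do not determine the exact cost of saving many roots. It lies between the quadratic bound of Theorem~\ref{thm:main} and the exponential bound of Proposition~\ref{prop:upper}.

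\subsection{General Partial Matrices}

A pattern $S$ is the edge set of a bipartite graph on the rows and columns. Let $s$ be the number of components of this graph that contain an edge, and assume $s\ge2$. By \cite[Theorem~2.12]{KR}, a positive partial matrix with pattern $S$ is completable if and only if two conditions hold. The entries of each component must extend to a rank-one block on the rows and columns of that component. The sums $b_1,\ldots,b_s$ of these blocks must satisfy $\sum_l\sqrt{b_l}\le1$. Factoring the blocks along a spanning forest, one can check this with $s$ square roots and $O(|S|)$ arithmetic operations.

\begin{corollary}\label{cor:patterns}
Let $S$ have $s\ge2$ components that contain an edge. A tree that decides completability of positive partial matrices with pattern $S$, and takes at most $k\le s$ square roots on each path and no other roots, needs at least $c_2(s-k)^2-s$ arithmetic operations.
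\end{corollary}

\begin{proof}
Let component $l$ have $m_l$ rows and $n_l$ columns. Given $a\in\RR^s_{>0}$, set all specified entries of this component equal to $a_l/(m_ln_l)$. This takes $s$ operations in total. Each component extends to a constant block with sum $b_l=a_l$. Running the tree on this partial matrix decides $\mathcal C_{2,s}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Generalizations: Roots of Other Orders}\label{sec:coprime}

Theorem~\ref{thm:main} gives no information once $R\ge d^n$. For tensors of order three, a tree reaches this range with fewer than $2n$ square roots. We now show that no number of square roots gives a linear-time test for these tensors. The proof uses a symmetry of the functions $g_j$ in place of a bound on their number.

\begin{theorem}\label{thm:coprime}
Fix $d\ge 2$ and a prime $p$ dividing $d$. Suppose that a computation tree decides $\mathcal C_{d,n}$, and that no root in the tree has order divisible by $p$. Then
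\[
T+\log R=\Omega(n\log n).
\]
In particular, deciding completability of $n\times n\times n$ diagonal partial tensors with arithmetic operations and square roots takes $\Omega(n\log n)$ of these operations.
\end{theorem}

\begin{proof}
Since $T\ge n-1$, we may assume $n\ge5$. Take $g_1,\ldots,g_\delta$ from Lemma~\ref{lem:tree}. Put $m=\lfloor(n-1)/2\rfloor$ and
\[
x_1=w_1-1+\sum_{i>2m+1}w_i .
\]
Fix a perfect matching of $\{2,\ldots,2m+1\}$, with pairs $\{\alpha_i,\beta_i\}$ for $2\le i\le m+1$. Put $x_i=w_{\alpha_i}+w_{\beta_i}$. Let $u$ be the list of the variables $w_{\beta_i}$, together with $w_n$ if $n$ is even. Then $(x_1,\ldots,x_{m+1},u)$ is a system of affine coordinates, and
\[
\ell:=w_1+\cdots+w_n-1=x_1+\cdots+x_{m+1}.
\]
We take derivations and slopes in these coordinates. Since $\partial/\partial x_1=\partial/\partial w_1$, this does not change the coordinate ring of $\Gamma(g_j)$.

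We will show that some $\Gamma(g_j)$ contains an irreducible subvariety of dimension at least $n-1$ whose projection to $\CC^n$ is dense in the flat $\Lambda=\{x_1=\cdots=x_{m+1}=0\}$.

\medskip\noindent{\bf A chain of initial forms.}
For $1\le r\le m+1$, put $z_r=x_1+x_{r+1}+\cdots+x_{m+1}$. In the coordinates $(z_r,x_2,\ldots,x_{m+1},u)$, let $\ini_r$ be an initial form map that scales $z_r,x_2,\ldots,x_r$, and let $\sigma_r$ be its embedding. The form $\ell=z_r+x_2+\cdots+x_r$ is fixed by $\ini_r$.

Apply $\ini_{m+1},\ini_m,\ldots,\ini_1$ in this order to all $g_j$. The product of the results is a nonzero polynomial divisible by $\ell$, so one of the results is not killed by $\partial_1$. Let $g$ be the corresponding $g_j$, and write
\[
h_{m+1}=\ini_{m+1}(g),\qquad h_r=\ini_r(h_{r+1})\quad(1\le r\le m).
\]
We have $\partial_1h_1\ne0$. By Lemma~\ref{lem:special}, all $\partial_1h_r$ and $\partial_1g$ are nonzero. Put
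\[
A_r=\CC[u,\rho_2(h_r),\ldots,\rho_r(h_r)].
\]
Replacing $x_1$ by $z_r$ does not change $\partial_1,\ldots,\partial_r$, and $z_{r-1}=z_r+x_r$. So for $r\ge2$, Corollary~\ref{cor:shear} with $c=1$ gives a surjection $A_r\to A_{r-1}$ that sends $\rho_r(h_r)$ to $1$.

\medskip\noindent{\bf Each surjection lowers the dimension.}
It suffices to show that $\rho_r(h_r)\ne1$. Let $G_r=\mu_p^{\,r-1}$ act on $K$ as follows: for each $2\le i\le r$, both $w_{\alpha_i}$ and $w_{\beta_i}$ are multiplied by the same $p$-th root of unity. Let $F_r$ be the fixed field. Let $E_r$ be the smallest subfield of $\Kb$ that contains $F_r$ and is closed under taking roots of all orders prime to $p$. Then $E_{m+1}\subseteq\cdots\subseteq E_1$. Since $p$ divides $d$, we have $\CC(a)\subseteq F_{m+1}$, and Lemma~\ref{lem:tree}(iii) gives $g\in E_{m+1}$.

In the coordinates $(z_r,x_2,\ldots,x_{m+1},u)$, the group $G_r$ acts diagonally and fixes $z_r$. It therefore commutes with the scaling, and $\sigma_r(F_r)\subseteq F_r((t))$. By the binomial series, $E_r\{\{t\}\}$ is closed under roots of orders prime to $p$. Hence $\sigma_r(E_r)\subseteq E_r\{\{t\}\}$. By descending induction on $r$, it follows that $h_r\in E_r$.

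Let $r\ge2$. The derivations $\partial_1$ and $x_r\partial_r$ commute with $G_r$. So they preserve $F_r$, and thus also its algebraic extension $E_r$. This gives
\[
x_r\,\rho_r(h_r)=\frac{x_r\partial_rh_r}{\partial_1h_r}\in E_r .
\]
Our fields contain all roots of unity, so adjoining an $e$-th root gives an extension whose degree divides $e$. Every element of $E_r$ therefore has degree prime to $p$ over $F_r$. The orbit of $x_r$ under $G_r$ has $p$ elements, so $x_r$ has degree $p$ over $F_r$. Hence $x_r\notin E_r$, and $\rho_r(h_r)\ne1$.

\medskip\noindent{\bf Counting the matchings.}
The ring $A_1=\CC[u]$ has dimension $n-m-1$, so $\dim A_{m+1}\ge n-1$. By Lemma~\ref{lem:special}, the coordinate ring of $\Gamma(g)$ maps onto $A_{m+1}$. This map sends $x_1,\ldots,x_{m+1}$ to zero and fixes $u$. Its kernel defines the required subvariety.

This subvariety lies in the hyperplane $x_1=0$, which does not depend on the matching and does not contain $\Gamma(g)$. By its dimension, it is a component of $\Gamma(g)\cap\{x_1=0\}$. Different matchings give different flats $\Lambda$, and hence different components. The sections of all the $\Gamma(g_j)$ by this hyperplane have at most $D$ components together. Therefore
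\[
D\ge 1\cdot3\cdots(2m-1)\ge m!,
\]
and the theorem follows from (\ref{eq:D}).
\end{proof}

\section{Semialgebraic Description}\label{sec:description}

We return to matrices and Problem~\ref{prob:size}. A \emph{polynomial description} of $\mathcal C_{2,n}$ is a Boolean combination of sign conditions on finitely many nonzero polynomials in $\RR[a_1,\ldots,a_n]$ that defines this set within the positive orthant. Quantifiers and auxiliary variables are not allowed.

One of the polynomials must be a multiple of the boundary polynomial of \cite[Proposition~5.2]{KR}. A multiple can have fewer monomials than its factor, so we need a bound that holds for all multiples. We obtain it from initial monomials and spaces of derivatives. This method of bounding multiples is known; see for example \cite{FSTW}.

\begin{theorem}\label{thm:monomials}
Let $n\ge4$. Every polynomial description of $\mathcal C_{2,n}$ contains a polynomial with at least
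\[
\frac{2^{(n-3)(n-4)/2}}{n!}=2^{\,n^2/2-O(n\log n)}
\]
monomials. There is a description by $2^n$ inequalities, each with at most $2^{n^2}$ monomials.
\end{theorem}

\begin{proof}
For the upper bound, take the $2^n$ non-leading coefficients of $F_n$ in Proposition~\ref{prop:upper}, with $k=0$. They are polynomials of degree at most $2^{n-1}$ in $a$. So each has at most $(2^{n-1}+1)^n\le 2^{n^2}$ monomials.

For the lower bound, shrink a ball as in the proof of Lemma~\ref{lem:tree}. This shows that some polynomial $f$ of the description vanishes on an open part of $\Sigma$. Then $G(w)=f(w_1^2,\ldots,w_n^2)$ is divisible by the product of all $1-\eps\cdot w$ with $\eps\in\{\pm1\}^n$. Let $N$ be the number of monomials of $f$. Put $m=\lfloor(n-1)/2\rfloor$ and
\[
\Phi(y)=G\Big(\frac{e^{y_1}}{n-2m},\ldots,\frac{e^{y_n}}{n-2m}\Big).
\]
This power series is a linear combination of $N$ exponentials of linear forms. So its partial derivatives of all orders span a space of dimension at most $N$.

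Let $\mathcal E$ be the set of sign vectors with exactly $m$ negative entries. For $\eps\in\mathcal E$, the factor $1-\eps\cdot w$ becomes a power series whose lowest part is $-\eps\cdot y/(n-2m)$. Let $\eta\in\mathcal E$ be negative in positions $1,3,\ldots,2m-1$. We use the linear coordinates
\[
z_1=\eta\cdot y,\qquad z_i=y_i-y_1\quad(2\le i\le n).
\]
The entries of $\eps-\eta$ sum to zero, so $\eps\cdot y=z_1+\sum_{i\ge2}(\eps_i-\eta_i)z_i$.

Define the initial monomial of a nonzero power series in $z$ to be the lexicographically largest of its monomials of lowest degree, where $z_n>\cdots>z_1$. This is multiplicative. For $2\le j\le2m$, let $\mathcal E_j$ be the set of $\eps\in\mathcal E$ whose last difference from $\eta$ is in position $j$. The factor of such an $\eps$ has initial monomial $z_j$. Counting the negative entries in the first $j-1$ positions gives
\[
|\mathcal E_j|=\binom{j-1}{j/2-1}\quad(j\text{ even}),\qquad
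|\mathcal E_j|=\binom{j-1}{(j+1)/2}\quad(j\text{ odd}).
\]
In both cases this is at least half of the largest binomial coefficient $\binom{j-1}{i}$, so $|\mathcal E_j|\ge2^{j-2}/j$.

Let $z^\alpha$ be the initial monomial of $\Phi$. Then $\alpha_j\ge|\mathcal E_j|$ for $2\le j\le 2m$. For each exponent vector $\beta\le\alpha$, the derivative $\partial_z^\beta\Phi$ has initial monomial $z^{\alpha-\beta}$. These derivatives are therefore linearly independent, and
\[
N\ge\prod_j(\alpha_j+1)\ge\prod_{j=2}^{2m}\frac{2^{j-2}}{j}=\frac{2^{(2m-1)(2m-2)/2}}{(2m)!}.
\]
The bound follows because $n-2\le 2m\le n$.
\end{proof}

\end{document}
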